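# The Memory Price of Complementary Labels: A Near-Tight Threshold for Gaussian Ordinal Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A complementary label names one of the $K-1$ classes to which an instance does not belong. Many losses and weighting schemes have been designed for such labels, but it is not known how much any of them can gain when $K$ is large. We answer this question, up to logarithmic factors, for a basic linear task. The input is a standard Gaussian vector in $\mathbb R^d$, its class is a hidden linear score rounded to one of $K$ equally spaced values, and the complementary label is uniform. Both $K$ and $d$ exceed a constant multiple of $\ln(Kd)$.

A learner that stores its data needs $\tilde\Theta(Kd)$ examples, which occupy $\tilde O(Kd^2)$ bits. We prove that a learner making $p$ passes in a fixed order with $M$ bits of memory needs $\tilde\Omega(K^2d)$ examples whenever $pM\le cKd^2/\ln(Kd)$. This holds for every loss and model, with no hardness assumption. A weighted one-pass method attains it with $\tilde O(d)$ bits. The proof rests on a general multi-pass lower bound that loses only a factor $p$ in memory. For linear functions modulo a prime $K$, that bound shows that complementary labels require $pM=\Omega(Kd^2\ln^2K)$ or $K^{\Omega(d)}$ examples. The case $K=2$ is parity learning.

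## 1 Introduction

Complementary-label learning (CLL) trains a classifier from instances that each carry one incorrect class (Ishida et al., 2017). When that class is drawn uniformly, any classification risk has an unbiased estimator (Ishida et al., 2019). Later work replaced this estimator by non-negative losses that train better (Chou et al., 2020; Gao and Zhang, 2021). Learning from uniform complementary labels nevertheless remains poor on benchmarks with a hundred or more classes (Mai et al., 2026).

Liu et al. (2023) gave a simple account of the difficulty. The correct class is the least likely complementary label, so it can be found by applying an order-preserving loss to negated scores. The learner must then get the bottom of a ranking right, and their regret bound is $K-1$ times larger than its ordinary counterpart. They read this factor as a sign that CLL is inherently hard, and they proposed model-dependent weights to soften it.

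An upper bound for one loss does not show what other losses can achieve. We therefore ask: how many complementary labels does the best possible training procedure need?

All the methods above scan the training set while updating a model, so they remember only the model and the optimizer state. We show that this restriction alone can cost a factor $K$. We study classification of a Gaussian input by rounding a hidden linear score to $K$ levels. Table 1 summarizes the result.

**Table 1:** Examples needed to reach a fixed error on the Gaussian ordinal task of Section 2.1, under condition (2.2). The learner makes at most polylogarithmically many passes in a fixed order. Powers of $\ln(Kd)$ are suppressed, and each row has matching upper and lower bounds.

| Labels | Memory $M$ in bits | Examples |
|---|---|---|
| Ordinary | $M\gtrsim d$ | $d$ |
| Complementary | $d\lesssim M\ll Kd^2$ | $K^2d$ |
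| Complementary | $M\gtrsim Kd^2$ | $Kd$ |

Thus one ordinary label carries as much information as about $K$ complementary labels. A learner that cannot hold a whole data set of the optimal size needs about $K^2$ of them instead. Raising its memory from $d$ to nearly $Kd^2$ saves only logarithmic factors. Within this range, a model-dependent weight already achieves the best possible rate.

Section 2 sets up the problem and reviews earlier work. Section 3 proves the general multi-pass lower bound, and Section 4 applies it to Gaussian inputs. Section 5 gives the matching learners. Section 6 concludes.

## 2 Preliminaries

This section defines the task and the learners, and then describes the closest known results.

### 2.1 Problem Formulations

**Ordinary multi-class classification.** An instance $\boldsymbol x$ has class $y_\theta(\boldsymbol x)\in\{1,\dots,K\}$, where $\theta$ is unknown. The accuracy of a classifier $h$ is $\operatorname{acc}(h,\theta)=\Pr[h(\boldsymbol x)=y_\theta(\boldsymbol x)]$, and its error is one minus its accuracy. We write $[\![\cdot]\!]$ for an indicator.

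**Complementary-label learning.** The learner receives $n$ independent pairs $(\boldsymbol x,\bar y)$, with $\bar y$ uniform on the classes other than $y_\theta(\boldsymbol x)$. Let $Q$ be the law under which $\boldsymbol x$ has the same distribution but $\bar y$ is uniform on all $K$ classes and independent of $\boldsymbol x$. The density of an example with respect to $Q$ is

$$L_\theta(\boldsymbol x,j)=\frac{K}{K-1}[\![j\ne y_\theta(\boldsymbol x)]\!].\tag{2.1}$$

**The Gaussian ordinal task.** Let $\boldsymbol x\sim\mathcal N(0,I_d)$ and $\Theta=\{\theta\in\mathbb R^d:1/2\le\|\theta\|\le1\}$. Put $R=4\sqrt{\ln K}$ and $\Delta=2R/K$. Divide $[-R,R)$ into consecutive half-open intervals $I_1,\dots,I_K$ of length $\Delta$, with midpoints $c_j$.

The class $y_\theta(\boldsymbol x)$ is the index of the interval containing $\langle\theta,\boldsymbol x\rangle$. Scores outside $[-R,R)$ go to the nearest end class, which happens with probability at most $e^{-R^2/2}=K^{-8}$. Up to ties, this is the linear classifier
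$$y_\theta(\boldsymbol x)=\operatorname{argmax}_j\big(c_j\langle\theta,\boldsymbol x\rangle-c_j^2/2\big).$$
For this task we assume, with $C_0$ a sufficiently large constant,

$$\min\{K,d\}\ge C_0\ln(Kd).\tag{2.2}$$

**Learners with bounded memory.** An $(n,p,M)$-learner has at most $2^M$ states, where $M\ge1$. It starts in a fixed state and reads the same $n$ examples $p$ times in the same order. Each update is an arbitrary measurable function of the state, the current example, its position and the pass number. The output classifier is an arbitrary function of the final state. Randomness is free, and there is no limit on computation.

For example, training a $K\times d$ linear model with SGD or Adam in $b$-bit arithmetic uses $M=O(Kdb)$, whatever the per-example loss and weights. Mini-batches are covered by accumulating their gradients.

### 2.2 Existing Estimators and Lower Bounds

The unbiased estimator of Ishida et al. (2019) rests on the following identity, valid for any function $f$ of the class:

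$$\mathbb E\Big[\sum_{j=1}^Kf(j)-(K-1)f(\bar y)\ \Big|\ \boldsymbol x\Big]=f(y_\theta(\boldsymbol x)).\tag{2.3}$$

Gao and Zhang (2021) and Liu et al. (2023) weight each example according to the current model's scores. Our upper bound uses both ideas.

Known hardness results concern other settings. Beygelzimer et al. (2019) showed that fitting a linear classifier to worst-case ordinary and complementary labels is NP-hard. Diakonikolas et al. (2025) proved a statistical-query lower bound for a specially constructed label distribution. Neither addresses the uniform model (2.1).

Raz (2016) proved that learning $d$-bit parities in one pass requires $\Omega(d^2)$ bits or exponentially many examples. Raz (2017), Garg et al. (2018) and Beame et al. (2018) developed a moment method for more general one-pass problems. Garg et al. (2021) gained a factor $1/\epsilon$ in memory when labels have advantage only $\epsilon$, and our factor $K$ in memory arises in the same way. Sharan et al. (2019) treated Gaussian linear regression. Truncated likelihoods and reference laws also appear in two recent preprints (arXiv:2612.42591; arXiv:2612.50783). Our one-pass Lemma 3.1 is a variant of these arguments.

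For several passes, Garg et al. (2019) handled $p=2$. Lyu et al. (2023) obtained quadratic memory bounds for every constant $p$, with constants that deteriorate doubly exponentially in $p$. Communication arguments allow many passes, but they bound the product $npM$ (Dagan and Shamir, 2018; Dudeja and Hsu, 2024). Such bounds weaken as memory grows, so they cannot give the middle row of Table 1. To our knowledge, both that row and the linear dependence on $p$ in Theorem 3.1 are new.

## 3 Memory Lower Bounds via Truncated Likelihoods

In this section the statistical model is arbitrary. A parameter $\theta$ is drawn from a prior $\pi$. Observations $z_1,\dots,z_n$ are then independent, with density $L_\theta\in[0,2]$ relative to a probability measure $Q$. We write $P_\theta$ for their joint law and also use $Q$ for the law of independent draws from $Q$.

**Definition 3.1.** (Flat model) For a measure $\mu$ on parameters, let $\xi_\mu(z)=\int(L_\theta(z)-1)\,d\mu(\theta)$. The model is $(\Gamma,k,n)$-flat if
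$$\mathbb E_Q(1+\xi_\mu)^k\le e^{1/n}$$
for every $\mu\le\Gamma\pi$ of total mass at most one.

Flatness says that one observation almost never favors a large set of parameters.

### 3.1 A Single Pass

Consider a deterministic machine with finitely many states. It starts in a fixed state and reads at most $n$ observations once. Let $V_t$ be its state after $t$ steps, and put $Q_t(v)=Q(V_t=v)$.

**Lemma 3.1.** Let $\Lambda,k\ge1$, and suppose the model is $(\Lambda^5,k,n)$-flat. There are parameter sets $B_t(v)$, empty for $t=0$, with the following properties. Let the stopping time $\tau$ be the first $t$ with $\theta\in B_t(V_t)$, or $\infty$ if there is none. Then for all $t,v,\theta$:

1. $P_\theta(V_t=v,\ \tau>t)\le\Lambda Q_t(v)$.
2. $P_\theta(V_t=v,\ \tau=t)\le2\Lambda Q_t(v)[\![\theta\in B_t(v)]\!]$.
3. Either $\pi(B_t(v))\le\Lambda^{-4}$ or $Q_t(v)\le e(2/\Lambda)^k$.

*Proof.* States with $Q_t(v)=0$ have probability zero under every $P_\theta$ and can be ignored. Define recursively
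$$g_t(v,\theta)=\frac{P_\theta(V_t=v,\ \tau\ge t)}{Q_t(v)},\qquad B_t(v)=\{\theta:g_t(v,\theta)>\Lambda\}.$$
This is well defined because the event $\tau\ge t$ involves only earlier sets. We have $g_0=1$.

Put $g_t^\circ=g_t[\![g_t\le\Lambda]\!]$. Then $P_\theta(V_t=v,\tau>t)=g_t^\circ(v,\theta)Q_t(v)$, which proves item 1. Since the next observation is independent of the past,

$$g_{t+1}(v,\theta)=\mathbb E_Q\big[g_t^\circ(V_t,\theta)L_\theta(z_{t+1})\mid V_{t+1}=v\big].\tag{3.1}$$

Hence $g_{t+1}\le2\Lambda$, which proves item 2.

For item 3, fix any set $B$ with $\pi(B)>\Lambda^{-4}$, and let $\pi_B$ be $\pi$ conditioned on $B$. Define
$$Y_t(v)=\int g_t(v,\theta)\,d\pi_B,\qquad Y_t^\circ(v)=\int g_t^\circ(v,\theta)\,d\pi_B,\qquad d\mu_v=\frac{g_t^\circ(v,\theta)\,d\pi_B}{1+Y_t^\circ(v)}.$$
The measure $\mu_v$ has mass at most one and satisfies $\mu_v\le\Lambda^5\pi$. By (3.1),
$$1+Y_{t+1}(V_{t+1})=\mathbb E_Q\big[(1+Y_t^\circ(V_t))(1+\xi_{\mu_{V_t}}(z_{t+1}))\mid V_{t+1}\big].$$
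Both factors are non-negative. Jensen's inequality, flatness and $Y_t^\circ\le Y_t$ give
$$\mathbb E_Q(1+Y_{t+1}(V_{t+1}))^k\le e^{1/n}\,\mathbb E_Q(1+Y_t(V_t))^k.$$
Since $Y_0=1$, all these moments are at most $e2^k$.

If $\pi(B_t(v))>\Lambda^{-4}$, apply this bound with the fixed set $B=B_t(v)$. Then $Y_t(v)>\Lambda$, so $Q_t(v)\Lambda^k\le e2^k$. □

### 3.2 Many Passes

After the first pass, the state depends on examples that are about to be read again, so (3.1) fails. We instead apply Lemma 3.1 to every interval of the data, running several passes side by side. At the first interval that stops, the likelihood ratios on both sides of it are still bounded. Only three ratios are ever multiplied, however large $p$ is.

**Theorem 3.1.** (Multi-pass lower bound) Let $\Lambda,k\ge16$, and suppose the model is $(\Lambda^5,k,n)$-flat. Assign to each possible output $h$ a parameter set $A_h$ with $\pi(A_h)\le\delta$. If
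$$pM\le\tfrac16k\log_2\Lambda,$$
then the output of every $(n,p,M)$-learner satisfies
$$\Pr[\theta\in A_h]\le\frac{8pn^2}{\Lambda}+\Lambda\delta.$$

*Proof.* By conditioning on its randomness, we may assume that the learner is deterministic. Let $\boldsymbol V_t^i$ list its states after $t$ examples in each of passes $1,\dots,i$.

For any $i$-tuple of states $\boldsymbol u$, let $\mathcal M(i,a,\boldsymbol u)$ be the following one-pass machine. It starts at $\boldsymbol u$, reads $z_{a+1},\dots,z_n$, and applies the updates of passes $1,\dots,i$ coordinatewise. For $i=0$ it has one state and never stops. Apply Lemma 3.1 separately to each of these machines.

The machine $\mathcal M(i,a,\boldsymbol V_a^i)$ follows the actual states $\boldsymbol V_t^i$ for $t\ge a$. Call $(i,a,b)$ an *alarm* if it stops on reading $z_b$. There are at most $pn^2$ possible alarms, since $0\le a<b\le n$. If any occurs, select one with the smallest $i$ and, subject to that, the smallest $b$.

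We bound the probability that a fixed triple $(i,a,b)$ is selected. Let $\boldsymbol o,\boldsymbol u,\boldsymbol v$ be $i$-tuples of states, with $o_1$ the learner's initial state. Consider three events:

- $E_1$: the block $z_1,\dots,z_a$ takes $\mathcal M(i,0,\boldsymbol o)$ to $\boldsymbol u$.
- $E_2$: the block $z_{a+1},\dots,z_b$ takes $\mathcal M(i,a,\boldsymbol u)$ to $\boldsymbol v$.
- $E_3$: the block $z_{b+1},\dots,z_n$ takes $\mathcal M(i-1,b,(v_1,\dots,v_{i-1}))$ to $(o_2,\dots,o_i)$.

Their intersection is exactly $\{\boldsymbol V_0^i=\boldsymbol o,\ \boldsymbol V_a^i=\boldsymbol u,\ \boldsymbol V_b^i=\boldsymbol v\}$. Indeed, the actual states satisfy all three. Conversely, suppose all three hold and pass $l$ starts at $o_l$. Then it visits $u_l$ and $v_l$ and, if $l<i$, ends at $o_{l+1}$. Induction on $l$ gives the claim.

These intersections therefore partition the sample space. The three blocks are independent, so

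$$\sum_{\boldsymbol o,\boldsymbol u,\boldsymbol v}Q(E_1)Q(E_2)Q(E_3)=1.\tag{3.2}$$

Suppose $(i,a,b)$ is selected. The first machine has not stopped by the end of its block, because $a<b$. The second stops exactly at the end of its block. The third never stops, because it involves only $i-1$ passes.

For fixed $\theta,\boldsymbol o,\boldsymbol u,\boldsymbol v$, each of these conditions depends only on its own block. Let $B$ be the second machine's stopping set at $\boldsymbol v$. Items 1 and 2 of Lemma 3.1, averaged over $\theta$, bound the selection probability by
$$\sum_{\boldsymbol o,\boldsymbol u,\boldsymbol v}2\Lambda^3\,Q(E_1)Q(E_2)Q(E_3)\,\pi(B).$$
By (3.2), the terms with $\pi(B)\le\Lambda^{-4}$ contribute at most $2/\Lambda$. Every other term has $Q(E_2)\le e(2/\Lambda)^k$ by item 3, and there are at most $2^{3pM}\le\Lambda^{k/2}$ terms. Since $2^k\le\Lambda^{k/4}$ and $k\ge16$, they contribute at most $2e\Lambda^{3-k/4}\le2e/\Lambda$. Thus an alarm occurs with probability at most $8pn^2/\Lambda$.

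Finally, the tuple $\boldsymbol V_n^p=\boldsymbol v$ determines the output $h(\boldsymbol v)$. It also determines the starting tuple $\boldsymbol o=(o_1,v_1,\dots,v_{p-1})$. As above, $\boldsymbol V_n^p=\boldsymbol v$ holds exactly when $\mathcal M(p,0,\boldsymbol o)$ ends at $\boldsymbol v$. Item 1 gives
$$\Pr[\theta\in A_h,\ \text{no alarm}]\le\sum_{\boldsymbol v}\Lambda\,Q(\boldsymbol V_n^p=\boldsymbol v)\,\pi(A_{h(\boldsymbol v)})\le\Lambda\delta.\qquad\square$$

### 3.3 Linear Functions Modulo a Prime

A complementary label can eliminate a parameter, but it raises a likelihood ratio by a factor of at most $K/(K-1)$. This allows an exponent $k$ proportional to $K$, as the following example shows.

**Corollary 3.1.** Let $K$ be prime and let $d$ exceed an absolute constant. Let $\theta$ and $\boldsymbol x$ be uniform on $\mathbb F_K^d$, with class $\langle\theta,\boldsymbol x\rangle\in\mathbb F_K$. Suppose an $(n,p,M)$-learner uses complementary labels, with
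$$pM\le Kd^2\ln^2K/400,\qquad n\le K^{d/40}.$$
Then its accuracy is below $1/K+K^{-d/4}$ with probability at least $1-K^{-d/40}$.

*Proof.* Two distinct linear functions agree with probability $1/K$. By (2.1), the functions $L_\theta-1$ are therefore orthogonal in $L^2(Q)$, with mean zero and squared norm $1/(K-1)$.

Take $\Lambda=K^{d/10}$ and $k=(K-1)d\ln K/4$. If $\mu\le\Lambda^5\pi$ has mass at most one, then $\mathbb E_Q\xi_\mu^2\le\sum_\theta\mu(\theta)^2\le K^{-d/2}$. Also $-1\le\xi_\mu\le1/(K-1)$. Taylor's theorem gives, for large $d$,
$$\mathbb E_Q(1+\xi_\mu)^k\le1+k^2e^{k/(K-1)}K^{-d/2}\le1+K^{-d/8}.$$
So the model is $(\Lambda^5,k,n)$-flat.

For any classifier $h$, Bessel's inequality applied to $[\![j=h(\boldsymbol x)]\!]$ gives $\sum_\theta(\operatorname{acc}(h,\theta)-1/K)^2\le1$. Hence the parameters with accuracy at least $1/K+K^{-d/4}$ have prior mass at most $K^{-d/2}$. Theorem 3.1 bounds the probability of this accuracy by $8pK^{-d/20}+K^{-2d/5}$, which is at most $K^{-d/40}$ for large $d$. □

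For one pass, the memory bound is tight up to a constant. Each example eliminates a given wrong parameter with probability $1/K$. Thus $O(Kd\ln K)$ examples identify $\theta$, and they fit in $O(Kd^2\ln^2K)$ bits.

For $K=2$, a complementary label reveals the class. The corollary then says that parity learning needs $\Omega(d^2/p)$ bits or $2^{\Omega(d)}$ examples, with constants independent of $p$.

## 4 The Gaussian Lower Bound via Filtering

We now state the main result. Throughout this section, $\pi$ is uniform on $\Theta$.

**Theorem 4.1.** There are absolute constants $c,C_0>0$ such that the following holds for the Gaussian ordinal task under (2.2). Suppose an $(n,p,M)$-learner uses complementary labels, with
$$pM\le\frac{cKd^2}{\ln(Kd)},\qquad n\le\frac{cK^2d}{\ln(Kd)}.$$
Then, with probability at least $1-2^{-d/24}$ over $\theta\sim\pi$, the data and the learner's randomness,
$$\operatorname{acc}(h,\theta)\le\frac{800\ln(Kd)}{K}.$$

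Such a learner beats random guessing by at most a logarithmic factor. For a linear model in $b$-bit arithmetic, the theorem covers up to order $d/(b\ln(Kd))$ epochs.

Theorem 3.1 does not apply directly with the exponent we need, because $\bar y$ is weakly correlated with $\langle\theta,\boldsymbol x\rangle$. We remove this correlation by deleting low frequencies from the label distribution. This resembles moment matching in statistical-query lower bounds (Diakonikolas et al., 2017). The filtered model is flat, and learning it succeeds with probability $2^{-\Omega(d)}$. That probability is small enough to transfer back to the true model.

### 4.1 The Filtered Model

Set
$$\lambda=4\ln(Kd),\qquad N=\lceil23R\sqrt\lambda\,\rceil,\qquad\alpha=\frac{2N+1}{K}.$$
By (2.2), we have $d\ge2\lambda$ and $3/(K-1)\le\alpha\le400\ln(Kd)/K\le1/4$.

Let $\chi_j$ be the $2R$-periodic extension of the indicator of $I_j$. Its Fourier partial sum of order $N$ is
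$$\kappa_j(s)=\frac1{2R}\int_{I_j}D(s-u)\,du,\qquad D(u)=\sum_{|l|\le N}e^{\mathrm i\pi lu/R}.$$
With $s=\langle\theta,\boldsymbol x\rangle$, define the filtered density
$$\tilde L_\theta(\boldsymbol x,j)=1-\chi_j(s)+\kappa_j(s).$$

**Lemma 4.1.** The function $\tilde L_\theta$ is a density relative to $Q$, with values in $[1/K,1+\alpha]$. Moreover,
$$\mathbb E_Q[L_\theta^2/\tilde L_\theta]\le1+6\alpha/K.$$

*Proof.* We have $\sum_j\chi_j=\sum_j\kappa_j=1$ and $|\kappa_j|\le\alpha$. Suppose $\chi_j(s)=1$ and $u\in I_j$. Every angle in $D(s-u)$ is then within $\pi N\Delta/R\le\pi\alpha\le\pi/4$ of a multiple of $2\pi$. Hence $\kappa_j(s)\ge\alpha/2\ge1/K$. This proves the first assertion.

Cauchy–Schwarz and Parseval's identity give
$$\sum_j\kappa_j(s)^2\le\frac1K\cdot\frac1{2R}\int_{-R}^RD(u)^2\,du=\alpha.$$
For $s\in[-R,R)$, the true class $y$ has $L_\theta=0$ and $\tilde L_\theta=\kappa_y(s)$. Every other class has $\tilde L_\theta\ge2/3$. Therefore
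$$\frac1K\sum_j\frac{(L_\theta-\tilde L_\theta)^2}{\tilde L_\theta}\le\frac1K\Big[\alpha+\frac32\sum_{j\ne y}\Big(\frac1{K-1}-\kappa_j(s)\Big)^2\Big]\le\frac1K\Big[4\alpha+\frac3{K-1}\Big]\le\frac{5\alpha}K.$$
The left side equals $K^{-1}\sum_jL_\theta^2/\tilde L_\theta-1$. For other $s$, use $L_\theta^2/\tilde L_\theta\le4K$. These values add at most $4K^{-7}\le\alpha/K$ to the expectation. □

### 4.2 Flatness of the Filtered Model

Write $\hat f(\boldsymbol v)=\int e^{\mathrm i\langle\boldsymbol v,\theta\rangle}f(\theta)\,d\theta$. We use the sharp Hausdorff–Young inequality (Beckner, 1975). For $q\ge2$, $q'=q/(q-1)$ and $f\in L^{q'}(\mathbb R^d)$, it states that

$$\int|\hat f|^q\le(2\pi)^d\Big(\frac{(q')^{q-1}}q\Big)^{d/2}\|f\|_{q'}^q.\tag{4.1}$$

**Lemma 4.2.** Let $\mu\le2^d\pi$ have mass at most one, and put $\xi_\mu=\int(\tilde L_\theta-1)\,d\mu$. Then $Z(\boldsymbol x)=\max_j|\xi_\mu(\boldsymbol x,j)|$ satisfies
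$$\mathbb EZ\le e^{-2\lambda},\qquad\Pr[Z>e^{-\lambda}]\le e^{-d}.$$

*Proof.* The unit ball contains a cube of side $2/\sqrt d$, and $\Theta$ has at least half the volume of the ball. So the Lebesgue density $f$ of $\mu$ satisfies $\|f\|_\infty\le2d^{d/2}\le(4d)^{d/2}$.

Take $q=d/\lambda\ge2$. Since $\|f\|_1\le1$, we have $\|f\|_{q'}^q\le\|f\|_\infty$. Also $(q')^{q-1}\le e$, and the Gaussian density is at most $(2\pi)^{-d/2}$. For $\omega\ne0$, inequality (4.1) therefore gives
$$\mathbb E|\hat f(\omega\boldsymbol x)|^q\le\Big(\frac{2\pi e}{q\omega^2}\Big)^{d/2}\|f\|_\infty\le\Big(\frac{8\pi e\lambda}{\omega^2}\Big)^{d/2}.$$
At $\omega=\pi l/R$, this yields

$$\big(\mathbb E|\hat f(\pi l\boldsymbol x/R)|^q\big)^{1/q}\le\Big(\frac{3R\sqrt\lambda}{|l|}\Big)^\lambda\le e^{-2\lambda}\Big(\frac N{|l|}\Big)^\lambda.\tag{4.2}$$

The Fourier coefficients of $\chi_j$ have modulus at most $1/K$. Its partial sums are uniformly bounded and converge to it away from its jumps. For $\boldsymbol x\ne0$, the score $\langle\theta,\boldsymbol x\rangle$ has a density under $\mu$, so dominated convergence gives
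$$Z(\boldsymbol x)\le\frac1K\sum_{|l|>N}|\hat f(\pi l\boldsymbol x/R)|.$$
By Minkowski's inequality and (4.2),
$$(\mathbb EZ^q)^{1/q}\le\frac{2N}{K(\lambda-1)}e^{-2\lambda}\le e^{-2\lambda}.$$
This proves the first claim. Markov's inequality gives $\Pr[Z>e^{-\lambda}]\le e^{-\lambda q}=e^{-d}$. □

**Lemma 4.3.** For $n\le K^2d$, the filtered model is $(2^d,\,d/(2\alpha),\,n)$-flat. Moreover, for every classifier $h$, the set $A_h=\{\theta:\operatorname{acc}(h,\theta)>2\alpha\}$ has $\pi(A_h)\le2^{-d}$.

*Proof.* Put $k=d/(2\alpha)\le Kd$. We always have $0\le1+\xi_\mu\le1+\alpha$. Splitting on whether $Z\le e^{-\lambda}$ gives
$$\mathbb E_Q(1+\xi_\mu)^k\le\exp(ke^{-\lambda})+e^{-d}e^{\alpha k}\le\exp((Kd)^{-3})+(Kd)^{-4}\le e^{1/n}.$$

Now suppose $\pi(A_h)>2^{-d}$, and let $\mu$ be $\pi$ conditioned on $A_h$. For every $j$,
$$\int\chi_j(\langle\theta,\boldsymbol x\rangle)\,d\mu\le\alpha+Z(\boldsymbol x).$$
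Take $j=h(\boldsymbol x)$ and allow for scores outside $[-R,R)$. The average accuracy under $\mu$ is then at most $\alpha+e^{-2\lambda}+K^{-8}\le2\alpha$. This contradicts the definition of $A_h$. □

### 4.3 Return to Uniform Complementary Labels

*Proof of Theorem 4.1.* For small enough $c$, the hypotheses imply
$$pM\le\frac{d^2}{60\alpha},\qquad n\le\frac{Kd}{110\alpha}\le K^2d.$$
Let $P$ and $\tilde P$ be the joint laws of the parameter, data and learner's randomness under the true and filtered models. Let $E$ be the event $\theta\in A_h$.

Apply Theorem 3.1 to the filtered model, using Lemma 4.3 with $\Lambda=2^{d/5}$ and $k=d/(2\alpha)$. Since $pn^2\le(Kd)^5$, condition (2.2) gives
$$\tilde P(E)\le8pn^22^{-d/5}+2^{-4d/5}\le2^{-d/6}.$$
Given $\theta$, the observations are independent. Cauchy–Schwarz and Lemma 4.1 therefore give
$$P(E)\le\tilde P(E)^{1/2}(1+6\alpha/K)^{n/2}\le2^{-d/12}e^{3d/110}\le2^{-d/24}.$$
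Outside $E$, the accuracy is at most $2\alpha\le800\ln(Kd)/K$. □

## 5 Matching Upper Bounds via Weighting

This section shows that both thresholds in Theorem 4.1 are tight up to logarithmic factors. The proofs are in the appendix. Fix a target error $\epsilon\in(0,1/2)$. From here on, constants, including $C_0$, may depend on $\epsilon$.

Our first learner keeps only the complementary labels close to its current prediction. These are the classes that the model scores highest, which are also the ones emphasized in the experiments of Liu et al. (2023). The window shrinks as the estimate improves, as in margin-based localization (Balcan et al., 2007).

**Definition 5.1.** (Weighted update) Given an estimate $\boldsymbol u$ and a radius $r$, put $H=\lceil rK/2\rceil$ and
$$f_{\boldsymbol x}(j)=\Delta\,(j-y_{\boldsymbol u}(\boldsymbol x))\,[\![\,|j-y_{\boldsymbol u}(\boldsymbol x)|\le H\,]\!],$$
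$$G(\boldsymbol x,\bar y)=\Big(\sum_{j=1}^Kf_{\boldsymbol x}(j)-(K-1)f_{\boldsymbol x}(\bar y)\Big)\boldsymbol x.$$
Start from $\boldsymbol u=0$ and $r=1$. In each stage, add to $\boldsymbol u$ the average of $G$ over fresh examples, project onto the unit ball, and halve $r$.

**Theorem 5.1.** Consider the Gaussian ordinal task under (2.2), with any $\theta\in\Theta$. With suitable stage sizes, the weighted learner reaches error at most $\epsilon$ with probability at least $0.9$. It uses one pass, polynomial time, $O(d\ln(Kd))$ bits and $O(K^2d\ln^2K)$ complementary labels. With ordinary labels, $O(d\ln^3K)$ examples suffice in the same memory.

**Theorem 5.2.** In the same setting, a one-pass learner with $O(Kd^2\ln^2(Kd))$ bits reaches error at most $\epsilon$ with probability at least $0.9$ from $O(Kd\ln(Kd))$ complementary labels. This learner uses exhaustive search. Any learner with this guarantee for every $\theta\in\Theta$ needs $\Omega(Kd)$ complementary labels, whatever its memory. With ordinary labels it needs $\Omega(d/\ln K)$ examples.

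Theorems 4.1, 5.1 and 5.2 together establish Table 1.

## 6 Conclusion

On the Gaussian ordinal task, complementary labels cost a factor $K$ in examples if the learner can store its data. They cost $K^2$ if the product of memory and passes falls slightly short of that storage. Both statements hold up to logarithmic factors. In the second regime, a model-dependent weight attains the optimal rate, and no loss or architecture does better. This gives a precise form to the difficulty that Liu et al. (2023) inferred from their regret bound.

## References

Balcan, M.-F., Broder, A., and Zhang, T. (2007). Margin based active learning. In *COLT*.

Beame, P., Oveis Gharan, S., and Yang, X. (2018). Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. In *COLT*.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, 102(1):159–182.

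Beygelzimer, A., Pál, D., Szörényi, B., Thiruvenkatachari, D., Wei, C.-Y., and Zhang, C. (2019). Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*.

Chou, Y.-T., Niu, G., Lin, H.-T., and Sugiyama, M. (2020). Unbiased risk estimators can mislead: A case study of learning with complementary labels. In *ICML*.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. In *COLT*.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*.

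Gao, Y. and Zhang, M.-L. (2021). Discriminative complementary-label learning with weighted loss. In *ICML*.

Garg, S., Kothari, P. K., Liu, P., and Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *APPROX/RANDOM*.

Garg, S., Raz, R., and Tal, A. (2018). Extractor-based time-space lower bounds for learning. In *STOC*.

Garg, S., Raz, R., and Tal, A. (2019). Time-space lower bounds for two-pass learning. In *CCC*.

Ishida, T., Niu, G., Hu, W., and Sugiyama, M. (2017). Learning from complementary labels. In *NeurIPS*.

Ishida, T., Niu, G., Menon, A. K., and Sugiyama, M. (2019). Complementary-label learning for arbitrary losses and models. In *ICML*.

Liu, S., Cao, Y., Zhang, Q., Feng, L., and An, B. (2023). Consistent complementary-label learning via order-preserving losses. In *AISTATS*.

Lyu, X., Tal, A., Wu, H., and Yang, J. (2023). Tight time-space lower bounds for constant-pass learning. In *FOCS*.

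Mai, T.-H., Chiang, C.-K., Shih, H.-H., Niu, G., Sugiyama, M., and Lin, H.-T. (2026). Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586.

*Memory-sample tradeoffs in high-dimensional statistics.* Preprint, arXiv:2612.42591.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. In *FOCS*.

*Sample–memory tradeoffs for one-pass learning with noisy labels.* Preprint, arXiv:2612.50783.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *STOC*.

## A Proof of Theorem 5.1

We first bound the bias caused by rounding a score to a class. For $\|\boldsymbol u\|\le1$, let
$$\boldsymbol b(\boldsymbol u)=\mathbb E[c_{y_{\boldsymbol u}(\boldsymbol x)}\,\boldsymbol x]-\boldsymbol u.$$

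**Lemma A.1.** We have $\|\boldsymbol b(\boldsymbol u)\|\le\Delta$. If $\|\boldsymbol u\|\ge1/4$, then $\|\boldsymbol b(\boldsymbol u)\|\le2\Delta^2$.

*Proof.* Put $s=\langle\boldsymbol u,\boldsymbol x\rangle$ and write $c_{y_{\boldsymbol u}(\boldsymbol x)}-s=\phi(s)+\psi(s)$. Here $\phi$ is the $\Delta$-periodic, mean-zero sawtooth, with $|\phi|\le\Delta/2$. The clipping term satisfies $|\psi(s)|\le|s|[\![|s|\ge R]\!]$.

For every $F$, Cauchy–Schwarz gives $\|\mathbb E[F(\boldsymbol x)\boldsymbol x]\|\le(\mathbb EF^2)^{1/2}$. Thus $\psi$ contributes at most $(3K^{-8})^{1/4}\le\Delta^2$, and $\phi$ contributes at most $\Delta/2$. This proves the first bound.

The sawtooth has an antiderivative $\Phi$ bounded by $\Delta^2/8$. Let $\sigma=\|\boldsymbol u\|\ge1/4$ and $\zeta\sim\mathcal N(0,1)$. Integration by parts gives
$$\|\mathbb E[\phi(s)\boldsymbol x]\|=|\mathbb E[\phi(\sigma\zeta)\zeta]|=\sigma^{-1}\big|\mathbb E[\Phi(\sigma\zeta)(\zeta^2-1)]\big|\le\Delta^2.\qquad\square$$

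*Proof of Theorem 5.1.* Run stages while $r>r_*=\epsilon/(4KR)$. Their number is $S=O(\ln K)$. We show that a stage starting with $\|\boldsymbol u-\theta\|\le r$ ends with distance at most $r/2$, except with probability $1/(20S)$.

**Mean.** By (2.3), $\mathbb EG=\mathbb E[f_{\boldsymbol x}(y_\theta(\boldsymbol x))\boldsymbol x]$. The true class lies in the window unless $|\langle\theta-\boldsymbol u,\boldsymbol x\rangle|>rR$, which has probability at most $K^{-8}$. Inside the window, $f_{\boldsymbol x}(y_\theta)=c_{y_\theta}-c_{y_{\boldsymbol u}}$. Hence
$$\|\mathbb EG-(\theta-\boldsymbol u)\|\le\|\boldsymbol b(\theta)\|+\|\boldsymbol b(\boldsymbol u)\|+2RK^{-4}.$$
By Lemma A.1, this is at most $2\Delta$. When $r\le1/4$, we have $\|\boldsymbol u\|\ge1/4$, and it is at most $5\Delta^2$. In both cases it is at most $r/8$ for large $K$.

**Variance.** Adding the conditional variance of $G$ to its squared conditional mean gives
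$$\mathbb E\|G\|^2\le K\,\mathbb E\Big[\|\boldsymbol x\|^2\sum_jf_{\boldsymbol x}(j)^2\Big]\le2K\Delta^2H^3d.$$
Use $n_r=\lceil640SK\Delta^2H^3d/r^2\rceil$ examples. By Chebyshev's inequality, their average is within $r/4$ of its mean except with probability $1/(20S)$. Projection onto the unit ball does not increase the distance to $\theta$. Allowing $r/8$ for numerical rounding, the new distance is at most $r/2$.

**Number of examples.** Since $H^3\le4(1+r^3K^3)$ and the radii are dyadic,
$$\sum_rn_r=O\Big(SR^2d\sum_r\Big(rK^2+\frac1{Kr^2}\Big)\Big)=O\big(SR^2d(K^2+KR^2/\epsilon^2)\big)=O(K^2d\ln^2K).$$

**Error.** The density of $\langle\theta,\boldsymbol x\rangle$ is at most one. For every $\rho>0$, therefore,

$$\Pr[\langle\theta,\boldsymbol x\rangle\text{ is within }\rho\text{ of a class boundary}]\le2K\rho.\tag{A.1}$$

At the end, $\|\boldsymbol u-\theta\|\le r_*$. So $y_{\boldsymbol u}$ has error at most $K^{-8}+2Kr_*R\le\epsilon$.

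**Memory.** Abort if any input has norm above $Kd$, which has total probability below $0.01$. Store only $\boldsymbol u$ and the running sum. Round $\boldsymbol u$ and each summand toward zero, to multiples of $(Kd)^{-3}$. The rounding error in a stage is at most $2\sqrt d\,(Kd)^{-3}\le r_*/8$. Every stored coordinate takes $O(\ln(Kd))$ bits. The total failure probability is below $0.1$.

**Ordinary labels.** Use $G=f_{\boldsymbol x}(y)\boldsymbol x$. Its mean is unchanged, and $\mathbb E\|G\|^2\le\Delta^2H^2d$. The same argument uses
$$O\Big(Sd\sum_r(R^2+\Delta^2/r^2)\Big)=O(d\ln^3K)$$
examples. □

## B Proof of Theorem 5.2

**Upper bound.** Put $\rho=(Kd)^{-5}$, and take a $\rho$-net of $\Theta$ of size at most $(3/\rho)^d$. Round each input to a grid point $[\boldsymbol x]$ within distance $\rho$. For each net point $\boldsymbol u$, define $h_{\boldsymbol u}(\boldsymbol x)=y_{\boldsymbol u}([\boldsymbol x])$. Store
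$$n=\Big\lceil\frac K\epsilon\big(d\ln(3/\rho)+5\big)\Big\rceil\le K^2d$$
rounded examples, and abort if an input has norm above $Kd$. This takes $O(nd\ln(Kd))$ bits. Output any $h_{\boldsymbol u}$ that never predicts the complementary label of a stored example.

A classifier with error above $\epsilon$ passes this test with probability at most $(1-\epsilon/K)^n$. By a union bound, all such net classifiers are rejected except with probability $e^{-5}$.

For the net point nearest to $\theta$, each stored score differs from the true score by at most $\rho(1+Kd)$. By (A.1), this point misclassifies some stored input with probability at most $2nK\rho(1+Kd)<0.01$. Otherwise it passes the test. The probability of aborting is also below $0.01$, which proves the upper bound.

**Lower bounds.** Take $\theta\sim\pi$. Under $Q$, the output $h$ is independent of $\theta$, so Lemma 4.3 gives $\theta\in A_h$ with probability at most $2^{-d}$. Error at most $\epsilon$ implies $\theta\in A_h$, because $2\alpha\le1/2$.

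By (2.1), the likelihood ratio of $n$ complementary labels is at most $e^{n/(K-1)}$. Success probability $0.9$ therefore requires $e^{n/(K-1)}2^{-d}\ge0.9$, and hence $n=\Omega(Kd)$. With ordinary labels the ratio is at most $K^n$, which gives $n=\Omega(d/\ln K)$. □

## C Limitations

The multi-pass lower bounds require the same order in every pass. They do not cover reshuffling between epochs or random access to the data. For the Gaussian task, we have not shown that the dependence on $p$ is tight beyond polylogarithmically many passes.

Table 1 concerns a family with $d$ parameters. Theorem 4.1 applies to every larger family containing it, but need not be tight there. Finally, the constants are large, so the results describe growth in $K$ and $d$ and make no numerical prediction for ten-class benchmarks.
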